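# A Short Proof of the Two-Term Edgeworth Expansion for Weighted Bootstrapped Means

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The accuracy of a resampling method is usually judged by its Edgeworth expansion. Singh [13] showed in this way that the bootstrap of Efron [5] improves on the normal approximation for the mean of non-lattice data with three moments. Schemes that attach independent random weights to the observations have been examined in the same spirit; see Liu [10] and the monograph of Barbe and Bertail [2]. Haeusler, Mason and Newton [8] let the law of the weights depend on the sample, in order to reproduce two terms of the expansion of Efron's bootstrap. Their construction rests on their Theorem 5.1, for which we give a short proof here.

To describe the result, let $X_1,X_2,\ldots$ be iid with variance $\sigma^2>0$ and finite fourth moment, and let the weights $Y_{n,1},\ldots,Y_{n,n}$ be iid given $X_1,\ldots,X_n$. The *weighted bootstrapped mean* is

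$$(1.1)\qquad \bar X_n^Y=\frac1n\sum_{j=1}^n Y_{n,j}X_j .$$

Suppose that, almost surely, the fourth powers of the weights are conditionally uniformly integrable and the weights satisfy Cramér's condition uniformly in $n$. The theorem says that the conditional distribution function of (1.1), centered and scaled, then agrees with its two-term Edgeworth expansion up to $o(1/n)$, almost surely.

Our proof turns on one inequality, which bounds the characteristic function of a weighted sum at all frequencies at once. After it, only Taylor's formula and Fourier inversion are needed. Section 2 reviews the classical argument and says which of its steps are removed. The complete proof occupies Sections 3 to 5. Section 6 shows by an example that the fourth moment of the data cannot be dispensed with.

## 2 Weighted bootstrapped means as weighted sums

Write $\bar X_n$ and $\bar Y_n$ for the averages of the data and of the weights, and put

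$$\sigma_n^2=\frac1n\sum_{j=1}^n(X_j-\bar X_n)^2,\qquad \beta_n=\frac1{n\sigma_n^3}\sum_{j=1}^n(X_j-\bar X_n)^3,\qquad \tilde\kappa_n=\frac1{n\sigma_n^4}\sum_{j=1}^n(X_j-\bar X_n)^4 .$$

Let $m_Y$, $\sigma_Y^2$, $\beta_Y$ and $\kappa_Y$ be the conditional mean, variance, skewness and kurtosis of $Y_{n,1}$. Kurtosis means the standardized fourth moment minus 3. These four quantities may depend on $n$ and on the sample. Since the residuals $X_j-\bar X_n$ add up to zero,

$$(2.1)\qquad \sqrt n\,\frac{\bar X_n^Y-\bar Y_n\bar X_n}{\sigma_Y\sigma_n}=\sum_{j=1}^n a_jZ_{n,j},\qquad a_j=\frac{X_j-\bar X_n}{\sqrt n\,\sigma_n},\quad Z_{n,j}=\frac{Y_{n,j}-m_Y}{\sigma_Y},$$

where

$$(2.2)\qquad \sum_j a_j^2=1,\qquad \sum_j a_j^3=\frac{\beta_n}{\sqrt n},\qquad \sum_j a_j^4=\frac{\tilde\kappa_n}{n}.$$

Given the sample, we therefore face a sum of iid variables with fixed but unequal coefficients. This reduction is made in [8]. The theorem is stated there without proof, and for its one-term analogue the authors refer to the classical methods.

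Those methods are presented by Feller [7, Ch. XVI], Petrov [11, Ch. VI] and Bhattacharya and Rao [3, §20]. Applied to (2.1), they pass through Esseen's smoothing inequality and then treat the characteristic function in three ranges.

1. Near the origin, each factor is expanded. This is possible only for $|t|$ up to a multiple of $1/\max_j|a_j|$, which may be far smaller than $\sqrt n$.
2. From there to a small multiple of $\sqrt n$, a separate estimate based on third moments is used.
3. Beyond that point, Cramér's condition is used. It must first be extended toward the origin, uniformly in $n$, and one must check that enough of the $a_j$ have size at least of order $n^{-1/2}$.

The general theorems in [3], and their extensions by Angst and Poly [1] and Song [14], also truncate and recenter the summands. Fang and Liu [6] avoid characteristic functions by using Stein's method, but their result stops at the $n^{-1/2}$ correction and does not cover Cramér's condition.

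We keep the Fourier method and replace the whole of the second and third steps by Lemma 3.1, which involves no moments of the weights and no counting of coefficients. The lemma makes the characteristic function smaller than every power of $1/n$ as soon as $|t|\ge n^{1/8}$. The first step can thus be confined to a window in which the correction to the Gaussian exponent tends to zero uniformly. There is also so much room in the tail that Chebyshev's inequality can take the place of Esseen's. Nothing is truncated.

The ingredients are old, and we claim only their combination. Inequality (3.4) below is a form of a lemma of Cramér [4] (see also [11, Ch. I]), obtained from an inequality found in Heathcote and Pitman [9]. A bound of the same shape for laws with bounded densities is due to Statulevičius [15]. Convexity has been used to add up bounds on characteristic functions in work on the Berry–Esseen constant since Prawitz [12]. Working in a window where the correction to the exponent stays bounded is also standard, as in the recent account of the Berry–Esseen theorem by Vershynin [16], and smoothing by a small normal variable goes back to Lyapunov.

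## 3 A bound valid at all frequencies

Let $f$ be the characteristic function of a random variable $Z$. We use Cramér's condition in the following form: for some $\eta>0$ and $R>0$,

$$(3.1)\qquad |f(u)|^2\le 1-\eta\qquad\text{for all } |u|\ge R .$$

**LEMMA 3.1.** *If (3.1) holds and $a_1,\ldots,a_n$ are real numbers with $\sum_j a_j^2=1$, then for every real $t$*

$$(3.2)\qquad \prod_{j=1}^n|f(a_jt)|^2\le\exp\left\{-\frac{\eta t^2}{\big(R+|t|\sum_j|a_j|^3\big)^2}\right\}.$$

**PROOF.** With $Z'$ an independent copy of $Z$, set

$$(3.3)\qquad q(u)=1-|f(u)|^2=2E\sin^2\big(u(Z-Z')/2\big).$$

For a positive integer $m$ we have $|\sin my|\le m|\sin y|$, and hence $q(mu)\le m^2q(u)$. Given $u\neq0$, take $m=\lceil R/|u|\rceil\le (R+|u|)/|u|$. Then $q(mu)\ge\eta$, so that

$$(3.4)\qquad q(u)\ge\frac{\eta u^2}{(R+|u|)^2}.$$

This also holds at $u=0$. Jensen's inequality, for the convex function $y\mapsto(R+|t|y)^{-2}$ on $[0,\infty)$ and the probabilities $a_j^2$, now gives

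$$\sum_j q(a_jt)\ge\eta t^2\sum_j\frac{a_j^2}{(R+|t||a_j|)^2}\ge\frac{\eta t^2}{\big(R+|t|\sum_j|a_j|^3\big)^2}.$$

Since $1-q\le e^{-q}$, (3.2) follows. ∎

## 4 Asymptotic expansions for weighted sums

For each $n$, let $Z_{n,1},\ldots,Z_{n,n}$ be iid with mean 0, variance 1, skewness $\beta$, kurtosis $\kappa$ and characteristic function $f$. Let $a_1,\ldots,a_n$ be real numbers with $\sum_j a_j^2=1$. All of these may depend on $n$. Put

$$S=\sum_j a_jZ_{n,j},\qquad \varepsilon=\Big(\sum_j a_j^4\Big)^{1/2},\qquad b_3=\frac{\beta}{6}\sum_j a_j^3,\qquad b_4=\frac{\kappa}{24}\sum_j a_j^4 .$$

With $\Phi$ and $\phi$ the standard normal distribution function and density, the two-term expansion for $S$ is

$$(4.1)\qquad G(x)=\Phi(x)-\phi(x)\Big\{b_3(x^2-1)+b_4(x^3-3x)+\tfrac12b_3^2(x^5-10x^3+15x)\Big\}.$$

Equivalently, $G=\Phi-b_3\Phi^{(3)}+b_4\Phi^{(4)}+\frac12b_3^2\Phi^{(6)}$, so that its Fourier–Stieltjes transform is

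$$\gamma(t)=e^{-t^2/2}\Big\{1+b_3(it)^3+b_4(it)^4+\tfrac12b_3^2(it)^6\Big\}.$$

**PROPOSITION 4.1.** *Assume that $\{Z_{n,1}^4:n\ge1\}$ is uniformly integrable, that (3.1) holds with $\eta$ and $R$ not depending on $n$, and that $\varepsilon\to0$ as $n\to\infty$. Then*

$$\sup_{-\infty<x<\infty}|P(S\le x)-G(x)|=o(\varepsilon^2).$$

**PROOF.** Let $\psi(t)=\prod_jf(a_jt)$ be the characteristic function of $S$, and put $L=\varepsilon^{-1/4}$. We have $\varepsilon\le1$ and $\max_j|a_j|\le\varepsilon^{1/2}$, and the Cauchy–Schwarz inequality gives $\sum_j|a_j|^3\le\varepsilon$. The fourth moments are bounded, so $b_3=O(\varepsilon)$ and $b_4=O(\varepsilon^2)$. Below, $c$ and $C$ are positive constants not depending on $n$ or $t$.

*The range $|t|\ge L$.* The ratio $|t|/(R+\varepsilon|t|)$ increases with $|t|$, and $\varepsilon L\le1$. Lemma 3.1 therefore gives $|\psi(t)|^2\le\exp\{-\eta L^2/(R+1)^2\}$. Since also $|\gamma(t)|\le Ce^{-t^2/4}$,

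$$(4.2)\qquad |\psi(t)-\gamma(t)|\le Ce^{-cL^2},\qquad |t|\ge L .$$

*The range $|t|\le L$.* The Taylor polynomial of $f$ of degree four is in error by at most $u^4E\{Z_{n,1}^4\min(|uZ_{n,1}|,1)\}$. By uniform integrability this is $o(u^4)$ as $u\to0$, uniformly in $n$. Using $\log(1+z)=z-z^2/2+O(|z|^3)$, we get, with the same uniformity,

$$\log f(u)=-\frac{u^2}2+\frac\beta6(iu)^3+\frac\kappa{24}(iu)^4+o(u^4).$$

In the present range $|a_jt|\le\varepsilon^{1/4}\to0$, so we may substitute $u=a_jt$ and sum over $j$. Uniformly for $|t|\le L$, this yields

$$\psi(t)=e^{-t^2/2}e^{w},\qquad w=b_3(it)^3+b_4(it)^4+o(\varepsilon^2)t^4 .$$

As $\varepsilon|t|\le1$, we have $w=O(\varepsilon|t|^3)=O(\varepsilon^{1/4})$ and $w^2=b_3^2(it)^6+O(\varepsilon^3|t|^7)$. From $e^w=1+w+w^2/2+O(|w|^3)$ we conclude that

$$(4.3)\qquad |\psi(t)-\gamma(t)|\le o(\varepsilon^2)\,(t^4+|t|^9)\,e^{-t^2/2},\qquad |t|\le L .$$

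*Inversion.* Let $N$ be standard normal and independent of $S$, and put

$$D(x)=P(S+\varepsilon^5N\le x)-E\,G(x-\varepsilon^5N).$$

This function vanishes at $-\infty$ and has the integrable Fourier–Stieltjes transform $(\psi(t)-\gamma(t))e^{-\varepsilon^{10}t^2/2}$. The inversion formula expresses $D(x)-D(y)$ as the integral of this transform against $(e^{-ity}-e^{-itx})/(2\pi it)$. Letting $y\to-\infty$ and using (4.3) and (4.2), we obtain

$$(4.4)\qquad \sup_x|D(x)|\le\frac1\pi\int_{-\infty}^\infty\frac{|\psi(t)-\gamma(t)|}{|t|}\,e^{-\varepsilon^{10}t^2/2}\,dt\le o(\varepsilon^2)+C\varepsilon^{-5}e^{-c/\sqrt\varepsilon}=o(\varepsilon^2).$$

It remains to remove $N$. Chebyshev's inequality gives $P(|\varepsilon^5N|>\varepsilon^3)\le\varepsilon^4$, whence

$$P(S+\varepsilon^5N\le x-\varepsilon^3)-\varepsilon^4\le P(S\le x)\le P(S+\varepsilon^5N\le x+\varepsilon^3)+\varepsilon^4 .$$

By (4.4) and the bound $|G'|\le C$, both outer terms equal $G(x)+o(\varepsilon^2)$, uniformly in $x$. ∎

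## 5 The expansion of $\bar X_n^Y$

We return to the notation of Section 2. Write $P^*$ for a regular version of $P(\cdot\mid X_1,\ldots,X_n)$, and $g_n$ for the characteristic function of $Y_{n,1}$ under $P^*$.

**THEOREM 5.1** (Haeusler, Mason and Newton [8]). *Let $X_1,X_2,\ldots$ be iid with $\sigma^2>0$ and $EX_1^4<\infty$, and let $Y_{n,1},\ldots,Y_{n,n}$ be iid under $P^*$. Suppose that, almost surely, the family $\{Y_{n,1}^4:n\ge1\}$ is uniformly integrable under the conditional laws and*

$$(5.1)\qquad \limsup_{|u|\to\infty}\ \sup_{n\ge1}|g_n(u)|<1 .$$

*Then, almost surely as $n\to\infty$,*

$$(5.2)\qquad \sup_{-\infty<x<\infty}\left|P^*\Big(\sqrt n\,\frac{\bar X_n^Y-\bar Y_n\bar X_n}{\sigma_Y\sigma_n}\le x\Big)-\mathcal E^Y_{n,2}(x)\right|=o\Big(\frac1n\Big),$$

*where*

$$\mathcal E^Y_{n,2}(x)=\Phi(x)-\phi(x)\left\{\frac{\beta_n\beta_Y}{6\sqrt n}(x^2-1)+\frac{\tilde\kappa_n\kappa_Y}{24n}(x^3-3x)+\frac{\beta_n^2\beta_Y^2}{72n}(x^5-10x^3+15x)\right\}.$$

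**PROOF.** Fix a data sequence for which the two conditions on the weights hold, $\sigma_n\to\sigma$, and $\tilde\kappa_n$ has a finite limit. By the strong law, almost every sequence qualifies. We discard the finitely many $n$ with $\sigma_n=0$.

By (5.1), there are $\eta,R_0>0$ such that $|g_n(u)|^2\le1-\eta$ for all $n$ and all $|u|\ge R_0$. Identity (3.3) and $\sin^2y\le y^2$ give

$$\eta\le1-|g_n(R_0)|^2\le R_0^2\sigma_Y^2 .$$

Thus $\sigma_Y$ is bounded away from zero, while $|m_Y|$ and $\sigma_Y$ are bounded above by uniform integrability. The variables $Z_{n,1}$ of (2.1) therefore have uniformly integrable fourth powers. Their characteristic functions have modulus $|g_n(u/\sigma_Y)|$, and so satisfy (3.1) with $R=R_0\sup_n\sigma_Y$. Finally, (2.2) shows that $\varepsilon^2=\tilde\kappa_n/n=O(1/n)$ and $G=\mathcal E^Y_{n,2}$. Proposition 4.1 gives (5.2). ∎

Two comments on the wording in [8] are needed. First, the last term is printed there with $\beta_Y/24$ in place of $\beta_Y^2/72$. This is a misprint: the expansion of the bootstrap error displayed earlier in the same section has $\beta_Y^2/72$. Moreover, when $\beta_Y=1$ and $X_1$ has nonzero skewness, the two versions differ by a term of exact order $1/n$, so (5.2) rules out the printed one.

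Second, the conditions on the data appear in [8] at the start of Section 5 and are not repeated in the theorem. They are $\sigma^2>0$, $EX_1^4<\infty$ and Cramér's condition for $X_1$. We have used only the first two.

## 6 An example concerning the moments of the data

The proof in Section 5 uses the data only through the boundedness of $\tilde\kappa_n$. We close by showing that whenever $0<\sigma^2<\infty$ and $EX_1^4=\infty$, there are weights that satisfy the conditions of Theorem 5.1 and violate (5.2).

For such data, the strong law and Minkowski's inequality give $\tilde\kappa_n\to\infty$ almost surely. Also $1\le\tilde\kappa_n\le n$ whenever $\sigma_n>0$. For those $n$, put $p=1/(n^4\tilde\kappa_n)$ and let

$$Y_{n,j}=\begin{cases}\text{a standard normal variable}&\text{with probability } 1-p,\\ n&\text{with probability } p/2,\\ -n&\text{with probability } p/2.\end{cases}$$

For the remaining $n$, which include $n=1$, use standard normal weights. The two atoms contribute $1/\tilde\kappa_n\to0$ to the fourth moment, so uniform integrability holds. Condition (5.1) holds because $|g_n(u)|\le e^{-u^2/2}+1/16$.

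These weights have $\beta_Y=0$, $\sigma_Y^2=1+O(n^{-2})$ and $\kappa_Y=1/\tilde\kappa_n+O(n^{-2})$. Consequently, uniformly in $x$,

$$\mathcal E^Y_{n,2}(x)=\Phi(x)-\frac{1}{24n}(x^3-3x)\phi(x)+O(n^{-2}).$$

On the other hand, all $n$ weights come from the normal component except on an event of conditional probability at most $np\le n^{-3}$. The conditional distribution function of (2.1) is therefore $\Phi(\sigma_Yx)+O(n^{-3})=\Phi(x)+O(n^{-2})$, uniformly in $x$. The supremum in (5.2) is then of exact order $1/n$.
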